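# When Do Class-Wise Channel Scores Certify a Mask? Near-Optimal Feature Sparsification for Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** In wireless split learning, a server can save uplink by scoring each feature channel for each class and requesting only the top $N$ of $C$ channels. We ask whether such one-channel-at-a-time scores can guarantee a good mask when there are $L$ classes. The class-balanced average of Grad-CAM scores cannot: for a calibrated server, it measures only the part of the logits that softmax ignores. The dispersion across classes can. For independent channels with arbitrary distributions and any additive classification head, one dispersion score per channel determines the loss of every mask within a factor $L$, up to logarithms. For arbitrary labels, the resulting top-$N$ mask has loss $\tilde O(L)\cdot\mathrm{opt}$, where $\mathrm{opt}$ is the error of the best additive head on $N$ channels. No margin, moment or signal-strength condition is needed. Conversely, every rule based on one-channel statistics loses a factor $(1-N/C)L$. For correlated Gaussian channels, we give a corresponding certificate in terms of the class-wise Grad-CAM vectors themselves.

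## I. Introduction

Split learning (SL) lets a device run the first layers of a network and leaves the rest to a server. The intermediate feature of every sample must then cross the uplink, so practical schemes send only part of it, selected for example by magnitude or variance [2], [3].

Kim, Huh and Choi [1] move this selection to the server. Their importance-aware class-balanced sparsification (ICS) keeps one Grad-CAM [4] score per class and channel, averages over classes, and retains the $N$ largest entries. The mask costs the client no indices and can be used without labels. Their convergence analysis assumes an error bound for the sparsifier, so it does not relate the scores to the quality of the mask.

We therefore ask: *can class-wise scores, computed one channel at a time, certify that a whole set of channels is safe to drop?*

Two obstacles arise even for a linear head. First, a channel can push samples into a class on one side and out of it on the other, so that this class shows no trace of the channel. Second, many weak channels can matter jointly, and adding their individual effects can overestimate the joint effect by a factor $\sqrt C$.

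We show that, for independent channels, the two obstacles together cost a factor $L$ up to logarithms, and that this factor is unavoidable. The first is overcome because changing one channel never moves labels around a cycle. The second requires anti-concentration bounds that hold at all scales.

### A. Related Works

*1) Gradient-Based Importance:* Adding a common function to all logits changes their gradients but not the predictions [5], [6]. The associated conservation law in training appears in [7]. Proposition 1 applies these observations to ICS.

*2) Marginal Screening:* Ranking features one at a time is classical [8], including for many classes [9]–[11]. The guarantees concern recovery of features whose marginal signal is assumed to be large, or they rely on a Gaussian class model. We derive the marginal signal from the loss of the mask.

*3) Linear Classifiers and Their First-Order Statistics:* For two classes and uniform bits, degree-one Fourier coefficients are known to control a halfspace [12]–[14]. Theorem 1 extends this principle to $L$ classes and all product distributions. For Gaussian features, [15] finds the relevant directions of a multiclass classifier from *conditional* moments, iteratively, at cost $2^{\mathrm{poly}(L/\epsilon)}$. Polynomial-time robust learners followed for Gaussian [16] and log-concave [17] features, the latter with error $\tilde O(L\cdot\mathrm{opt})+\epsilon$. These learners read complete feature vectors and impose no channel budget. We know of no earlier approximation guarantee for multiclass selection from one-channel statistics under general product distributions.

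**Table I. Comparison of guarantees.**

| Work | Classes | Feature law | Information used | Guarantee |
|---|---|---|---|---|
| ICS [1] | $L$ | Any | Averaged Grad-CAM | None for the mask |
| Screening [9]–[11] | $L$ | Various | One channel at a time | Needs a marginal signal condition |
| Halfspaces [12]–[14] | 2 | Uniform bits | One channel at a time | Scores control the classifier |
| Robust learning [15]–[17] | $L$ | Gaussian or log-concave | Complete vectors | No channel budget |
| **This work** | $L$ | **Any product** | **One channel at a time** | **Ratio $\tilde\Theta(L)$** |

### B. Contributions

- **A certificate for every mask:** One additive score characterizes the loss of all masks within $\tilde O(L)$. A second bound, with factor $19L^2$, is independent of $C$ (Theorem 1).
- **The optimal approximation ratio:** Top-$N$ selection by this score has ratio $\tilde O(L)$ for arbitrary labels. No one-channel rule improves the order in $L$ (Theorem 2).
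- **Consequences for Grad-CAM:** The class-balanced average cancels (Proposition 1), whereas the norms of the class-wise vectors give a certificate (Theorem 3).

### C. Notations

Logarithms are natural, and $\lesssim$ hides an absolute constant. The notation $\tilde O$ also hides logarithms of $L$, $C$ and $1/\mathrm{opt}$. Vector inequalities are coordinatewise.

**Table II. Notations.**

| Symbol | Description |
|---|---|
| $L\ge2$, $C$ | Numbers of classes and channels |
| $N$, $R=N/C$ | Number and fraction of retained channels |
| $d(\cdot,\cdot)$ | Total variation distance |
| $\pi$, $p(z)$ | Class prior and posterior |
| $\Delta(S)$, $\Gamma(S)$ | Loss and certificate of a mask $S$ |

## II. System Model

We hold the client-side model fixed. It produces $Z=(Z_1,\dots,Z_C)$, where a channel $Z_c$ may be a scalar or a whole feature map. Under the target distribution, the label $Y\in[L]$ has a known prior $\pi$ and posterior $p(Z)$. Clients may have different label frequencies, but they share the law of $Z$ given $Y$. Selection has three stages.

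1. **Mask Announcement:** The server names at most $N$ channels.
2. **Uplink Transmission:** Clients send these channels of independent samples, together with the labels.
3. **Server-side Selection:** After repeating stages 1–2, the server fixes one mask $S\subseteq[C]$ of size $N$.

Write $p_S=\mathbb E[p(Z)\mid Z_S]$. The loss of $S$ is

$$\Delta(S)=\mathbb E\,d\big(p(Z),p_S\big).\tag{1}$$

For every loss function with values in $[0,1]$, masking increases the Bayes risk by at most $\Delta(S)$. If $Z$ determines $Y$, then $\Delta(S)$ lies between the Bayes error on $Z_S$ and twice that error.

Let $F(u)$ be the smallest index maximizing $u_\ell$. An *additive head* is a posterior of the form

$$q(z)=\text{law of }F\Big(\xi+\sum_{c=1}^C g_c(z_c)\Big),\tag{2}$$

where the $g_c$ are arbitrary measurable maps into $\mathbb R^L$ and $\xi$ is any random vector in $\mathbb R^L$, independent of $Z$. Constant $\xi$ covers linear classifiers. Gumbel noise covers pooling followed by a linear layer and softmax.

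Our benchmark $\mathrm{opt}$ is the infimum of $\mathbb E\,d(p(Z),q(Z))$ over additive heads that use at most $N$ channels. For deterministic labels, it is the least error rate of such a classifier.

## III. Class-Dispersion Feature Sparsification

### A. Conventional Class-Balanced Importance

For server logits $f$, the population quantities behind ICS are

$$M_\ell=\mathbb E[\nabla f_\ell(Z)\mid Y=\ell],\qquad I=\frac1L\sum_\ell M_\ell,\tag{3}$$

where gradients are assumed integrable and are pooled over each feature map.

**Proposition 1.**

*(a) If $\pi$ is uniform and $\operatorname{softmax}(f)=p$, then $I=\mathbb E\,\nabla\log\sum_\ell \mathrm e^{f_\ell(Z)}$. Thus $I=0$ for $f=\log p$, and adding a common linear function to the logits makes $I$ any prescribed vector.*

*(b) Let $f_\ell=\langle\theta_\ell,z\rangle+b_\ell$ be trained on cross-entropy by SGD with momentum and weight decay, under any masks. If every mini-batch contains every class, the ICS vector is always a data-independent multiple of the initial $\sum_\ell\theta_\ell$.*

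*Proof.* For (a), $I=\mathbb E\nabla f_Y(Z)=\mathbb E\sum_\ell p_\ell\nabla f_\ell$, which is the stated expression. For (b), the score of class $\ell$ is $\theta_\ell$. The cross-entropy gradients with respect to the $\theta_\ell$ sum to zero. Hence $\sum_\ell\theta_\ell$ and its moving average follow linear recursions whose scalar coefficients do not involve the data. ∎

### B. Class-Dispersion Sparsification

We instead measure how much the classes disagree about a channel. For $\lambda>0$, define the Huber function

$$h_\lambda(y)=\max_{0\le w\le1}\big(wy-\lambda w^2/2\big).$$

It equals $y^2/(2\lambda)$ for $0\le y\le\lambda$ and $y-\lambda/2$ for $y\ge\lambda$. The importance of channel $c$ is

$$J_c(\lambda)=\mathbb E\,h_\lambda(\tau_c),\qquad \tau_c=\tau_c(Z_c)=d\big(p_{\{c\}},\pi\big).\tag{4}$$

It depends only on $\pi$ and the class-conditional laws of $Z_c$. It is therefore unaffected by label skew, and it requires no server weights trained on channel $c$. The certificate of a mask is

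$$\Gamma(S)=\inf_{\lambda>0}\Big[\frac\lambda2+\sum_{c\notin S}J_c(\lambda)\Big].\tag{5}$$

**Algorithm 1: Class-dispersion sparsification** (accuracy $0<\epsilon<1$)

1. Cover $[C]$ by $\lceil C/N\rceil$ masks. Under each, collect $B$ samples per class.
2. Compute $\hat J_c$ from (4), using the class-wise histograms of channel $c$.
3. For $\lambda=\epsilon,2\epsilon,4\epsilon,\dots$, up to the first value at least $\sqrt C$, let $S_\lambda$ be the top $N$ channels of $\hat J(\lambda)$.
4. Return the mask $\hat S=S_\lambda$ that minimizes $\lambda/2+\sum_{c\notin S_\lambda}\hat J_c(\lambda)$.

## IV. Theoretical Analysis

### A. Communication Overhead Analysis

The analysis uses the estimates only through the condition

$$|\hat J_c(\lambda)-J_c(\lambda)|\le\epsilon/C\quad\text{for all }c,\lambda.\tag{6}$$

If each channel takes at most $Q$ values, then $B=\lceil5C^2\epsilon^{-2}(Q+\log(CL/\delta))\rceil$ gives (6) with probability at least $1-\delta$. To see this, let $P$ be the law of $(Z_c,Y)$ and $\bar P$ its first marginal. Then

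$$J_c(\lambda)=\max_{0\le w\le\min(1,1/\lambda)}\frac12\sum_a\Big[w(a)\sum_\ell|P(a,\ell)-\pi_\ell\bar P(a)|-\lambda w(a)^2\bar P(a)\Big],$$

which is $\frac32$-Lipschitz in $P$ for the $\ell_1$ norm. By Hoeffding's inequality, a class-wise histogram has $\ell_1$ error above $y$ with probability at most $2^Q\mathrm e^{-By^2/2}$. Take $y=2\epsilon/(3C)$ and a union bound over classes and channels.

Selection thus uploads at most $2CLB$ channel values and no indices. We have not optimized this count.

### B. Computational Complexity Analysis

Clients only apply the announced mask. Given the histograms, the server computes all $\tau_c$ in $O(CLQ)$ operations and handles each of the $O(\log(2C/\epsilon))$ values of $\lambda$ in $O(CQ)$ operations.

### C. Mask Loss Analysis

**Assumption 1.** *The channels are independent under the target distribution.*

Their individual laws are arbitrary, so atoms, rare activations and heavy tails are allowed. For an absolute constant $a_0\ge1$, set

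$$\phi(\eta)=\eta\log\frac{2\mathrm eL}{\eta},\qquad\kappa=\min\big\{19L^2,\ a_0L\log^{3/2}(2L)\log(2C)\big\}.\tag{7}$$

With $\phi(0)=0$, the function $\phi$ is continuous and increasing on $[0,1]$, and $\phi(\eta)\ge2\eta$.

**Theorem 1.** *Under Assumption 1, every mask satisfies $\Gamma(S)\le\phi(\Delta(S))$. If $p$ is an additive head, every mask also satisfies*

$$\Delta(S)\le\kappa\,\Gamma(S).\tag{8}$$

*Proof.* See Appendix A. ∎

Thus $C$ one-channel laws determine the losses of all $2^C$ masks, up to the factor $\kappa$ and a logarithm. The next result makes no assumption on the labels.

**Theorem 2.**

*(a) Under Assumption 1 and (6), for any posterior $p$, Algorithm 1 returns a mask with*

$$\Delta(\hat S)\le4\kappa\big(\phi(\mathrm{opt})+\epsilon\big).$$

*(b) Let $2\le N<C$. Consider any randomized rule that chooses $N$ channels from exact knowledge of the laws of $(Z_c,Y)$, $c\in[C]$. There is an instance satisfying Assumption 1, with uniform $\pi$ and $\mathrm{opt}\le1/(2L)$, on which its expected loss is at least $(1-R)/2$.*

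*Proof.* See Appendix C. ∎

For fixed $R<1$, the best approximation ratio of one-channel importance is therefore $\tilde\Theta(L)$.

**Remark 1.** If $p$ is additive, so is every $p_S$, because the dropped channels can be absorbed into $\xi$. Then $\mathrm{opt}\le\min_{|S|=N}\Delta(S)$, and Algorithm 1 competes with the best mask. For general $p$, no one-channel rule can compete with arbitrary heads: if $Y$ is the parity of two fair bits, every single channel is independent of $Y$.

## V. Extension to Correlated Feature Channels

We now drop Assumption 1 and return to Grad-CAM. Let the channels be scalars, and let $p$ be the softmax of $\langle\theta_\ell,z\rangle+b_\ell$. Put $G_\ell=\mathbb E\nabla p_\ell(Z)$. This equals $\pi_\ell M_\ell$ in (3) for $f=\log p$, and $\sum_\ell G_\ell=0$.

**Theorem 3.** *For any law of $Z$ and any matrix $A$ with $C$ columns,*

$$\sum_\ell\mathbb E\|A\nabla p_\ell(Z)\|_2\le(L-1)\sum_\ell\|AG_\ell\|_2.$$

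*If $Z$ is Gaussian and $A=\operatorname{Cov}(Z\mid Z_S)^{1/2}$, then $\Delta(S)\le(L-1)\sum_\ell\|AG_\ell\|_2$.*

*Proof.* See Appendix D. ∎

Averaging signed gradients within each class loses at most a factor $L-1$. Averaging them across classes with weights $\pi_\ell$ gives zero.

## VI. Worked Examples

**Many weak channels.** Let $Y$ be the majority of an odd number $C$ of fair bits. Then $\Delta(\emptyset)=1/2$, and each $\tau_c$ is a constant of order $C^{-1/2}$. The certificate $\Gamma(\emptyset)$ has order one, whereas $\sum_c\mathbb E\tau_c$ has order $\sqrt C$. This is why $h_\lambda$ has a quadratic part.

**One rare channel.** Let $Y$ copy a bit of mean $\eta$. Then $\Delta(\emptyset)=\Gamma(\emptyset)=2\eta(1-\eta)$, whereas $(\mathbb E\tau_1^2)^{1/2}=\sqrt{\eta(1-\eta)}$. This is why $h_\lambda$ has a linear part.

**Ordered classes.** Let $Z_1$ be uniform on $[L-1]$, let $Z_2$ be an independent fair bit, and let $Y=Z_1+Z_2$. This is the linear classifier with logits $\ell(Z_1+Z_2)-\ell^2/2$. Only classes $1$ and $L$ show any trace of $Z_2$. We have $\Delta(\{1\})=1/2$ and $\Gamma(\{1\})=1/(2L-2)$, so the factor in (8) cannot be below $L-1$.

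## VII. Conclusion

Class-wise channel scores can certify a mask when they are combined through their dispersion. For independent channels and an additive benchmark, scoring channels separately costs a factor $L$, up to logarithms. These are worst-case results for a fixed client model, and the selection guarantee is informative only when $\mathrm{opt}$ is small compared with $1/L$. We have not determined the optimal logarithmic factors, and we make no experimental claims.

## Appendix A: Proof of Theorem 1

Let $T=[C]\setminus S$. Sums over $c$ run over $T$.

**1) Dual form and the lower bound.** Call random weights $(w_c)$ *admissible* if $0\le w_c\le1$ and $\sum_c\mathbb Ew_c^2\le1$. Then

$$\Gamma(S)=\sup_{w\text{ admissible}}\sum_c\mathbb E[w_c\tau_c],\tag{9}$$

and it suffices to take $w_c$ to be a function of $Z_c$.

Indeed, "$\ge$" follows from $w_c\tau_c\le h_\lambda(\tau_c)+\lambda w_c^2/2$. For "$\le$", take $w_c=\min(1,\tau_c/\lambda)$ and $a(\lambda)=\sum_c\mathbb Ew_c^2$. The bracket in (5) equals $\sum_c\mathbb E[w_c\tau_c]+\lambda(1-a(\lambda))/2$. The function $a$ is continuous and vanishes at infinity. Choose $\lambda$ with $a(\lambda)=1$, or let $\lambda\to0$ if $a<1$ throughout.

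We write $\Gamma_q$ and $\Delta_q$ for the quantities of another posterior $q$, computed with its own prior $\mathbb Eq(Z)$.

**Lemma 1.** *Under Assumption 1, any two posteriors satisfy $|\Gamma_p(S)-\Gamma_q(S)|\le\phi(\mathbb E\,d(p,q))$.*

All lemmas are proved in Appendix B. Taking $q=p_S$, for which $\Gamma_q(S)=0$, proves the first claim of the theorem.

**2) Interpolation.** Now let $p$ be additive, and realize $Y=F(u)$ with $u=\xi+\sum_{i=1}^Cg_i(Z_i)$. Let $Z'$ be an independent copy of $Z$. Form $Z^t$ by replacing each $Z_c$, $c\in T$, by $Z'_c$ independently with probability $t$. Let $Y^t$ be the label of $Z^t$ with the same $\xi$, and put $\rho(t)=\Pr(Y\ne Y^t)$.

Given $Z$, the labels $Y$ and $Y^1$ have laws $p(Z)$ and $p_S$. Hence $\Delta(S)\le\rho(1)=\int_0^1\rho'(t)\,dt$.

For a given $c\in T$, suppressing $c$ in the notation, define

$$x=g_c(Z'_c)-g_c(Z_c),\qquad v=\xi+g_c(Z_c)+\sum_{i\ne c}g_i(Z_i^t),$$

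$$D_\ell(y)=\mathbf 1\{F(y)=\ell\}-\mathbf 1\{F(y+x)=\ell\}.$$

Given $(Z_c,Z'_c)$, the pair $(u,v)$ is exchangeable. The probability $\rho$ is affine in each channel's replacement probability, so

$$\rho'(t)=\sum_c\sum_\ell\mathbb E[\mathbf 1\{F(u)=\ell\}D_\ell(v)].$$

Swapping $Z_c$ and $Z'_c$ sends $(u,v,x)$ to $(u+x,v+x,-x)$. Averaging over this swap gives a form of the standard resampling identity (cf. [18]):

$$\rho'(t)=\frac12\sum_c\sum_\ell\mathbb E[D_\ell(u)D_\ell(v)].\tag{10}$$

**3) Labels move in one direction.** Say that $y$ *moves from $\ell$ to $j$* if $F(y)=\ell\ne j=F(y+x)$. Then $y_\ell\ge y_j$ and $y_j+x_j\ge y_\ell+x_\ell$, so $x_j\ge x_\ell$. Equality would make both comparisons ties, and the tie rule would give both $\ell<j$ and $j<\ell$. Hence $x_j>x_\ell$. This is the monotonicity familiar from utility maximization [19].

An *upper set* is a set $\mathcal U=\{j:x_j>\vartheta\}$. Moves can enter an upper set but cannot leave it. Given $(Z_c,Z'_c)$, the laws of $F(u)$ and $F(u+x)$ are $p_{\{c\}}$ evaluated at $Z_c$ and at $Z'_c$. Their distance is at most $\sigma_c=\tau_c(Z_c)+\tau_c(Z'_c)$. Therefore

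$$\Pr\big(F(u)\notin\mathcal U,\ F(u+x)\in\mathcal U\mid Z_c,Z'_c\big)\le\sigma_c.\tag{11}$$

Let $\nu$ be the sum over $c\in T$ of the laws of $x$. Applying (9) to both terms of $\sigma_c$ gives

$$\sum_c\mathbb E[\sigma_c\,w(x)]\le2\Gamma(S)\quad\text{whenever }0\le w\le1,\ \int w^2d\nu\le1.\tag{12}$$

Let $\mathcal F_c$ be generated by $(\xi,Z,Z'_c)$. It determines $u$ and $x$. Given $\mathcal F_c$, the vector $v$ is a constant plus independent terms indexed by $T\setminus\{c\}$. Each term is freshly drawn with probability $t$ and is constant otherwise.

**4) The dimension-free bound.** We need an anti-concentration bound that is square-summable over the scales of all summands.

**Lemma 2.** *Let $X_i$ be finitely many independent real variables with independent copies $X_i'$. Let $\mu=\sum_i\operatorname{Law}(X'_i-X_i)$ and $0<t\le1$. There is $\alpha:[0,\infty)\to[0,1]$ with $\alpha(0)=0$ and $\int\alpha(|y|)^2\mu(dy)\le2/t$ that has the following property. Let $W$ be a sum, over all indices $i$ but one, of independent variables that equal $X_i$ with probability $t$ and a constant otherwise. Then $W$ lies in any given closed interval of length $r>0$ with probability at most $2\sqrt{\mathrm e}\,\alpha(r)$.*

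Apply the lemma to $X_i=g_{i,\ell}(Z'_i)-g_{i,j}(Z'_i)$, $i\in T$, to obtain $\alpha_{\ell j}$. A move of $v$ between $\ell$ and $j$ requires that $x_\ell\ne x_j$ and that $v_\ell-v_j$ lie between $0$ and $x_j-x_\ell$. Hence

$$\Pr(D_\ell(v)\ne0\mid\mathcal F_c)\le2\sqrt{\mathrm e}\sum_{j\ne\ell}\alpha_{\ell j}(|x_\ell-x_j|).$$

A move out of $\ell$ enters $\{j:x_j>x_\ell\}$, and a move into $\ell$ enters $\{j:x_j\ge x_\ell\}$. So (11) gives $\Pr(D_\ell(u)\ne0\mid Z_c,Z'_c)\le2\sigma_c$.

Insert both bounds into (10), and apply (12) with $w=\sqrt{t/2}\,\alpha_{\ell j}$. This gives $\rho'(t)\le4\sqrt{2\mathrm e}\,L^2\Gamma(S)/\sqrt t$. Integration yields $\Delta(S)\le19L^2\Gamma(S)$.

**5) The near-linear bound.** To avoid summing over all pairs of classes, we sort moves by scale. For a pair $e=\{\ell,j\}$, write $|x|_e=|x_\ell-x_j|$. Let $n$ range over $1,2,4,\dots$, up to the first power of two that is at least $C$. Put

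$$r_n(e)=\min\{r\ge0:\nu(|x|_e>r)\le n\},\qquad k=2\lceil\log_2L\rceil.$$

If $r_n(e)>0$, then $\nu(|x|_e\ge r_n(e))\ge n$.

The *level* of a move along $e$ is the least $n$ with $|x|_e>4k\,r_n(e)$. It exists because $|x|_e>0$ and $r_n(e)=0$ for the last $n$. By (10) and exchangeability,

$$\rho'(t)\le\sum_n\sum_c\sum_\ell\Pr\big(D_\ell(u)\ne0\text{ at level }n,\ D_\ell(v)\ne0\text{ at level}\ge n\big).\tag{13}$$

The next two lemmas bound the moves of $v$ and of $u$, respectively.

**Lemma 3.** *Let $W=\sum_iW_i$ be a finite sum of independent vectors with at most $L$ coordinates, and let $W'_i$ be independent copies. Suppose $a$ has positive coordinates and $\sum_i\Pr(|W_{i,j}-W'_{i,j}|\ge a_j)\ge n>0$ for every $j$. Then, for every $b$,*

$$\Pr(W\le b)-\Pr(W\le b-a)\lesssim\sqrt{\log(2L)/n}.$$

**Lemma 4.** *Given numbers $r(e)\ge0$ on the pairs of $[L]$, there is a set $\mathcal E$ of fewer than $2L$ pairs with the following property. For $x\in\mathbb R^L$, let $m(x)=\#\{e\in\mathcal E:|x|_e>r(e)\}$. There is a family of at most $2m(x)$ upper sets such that every pair with $|x|_e>4k\,r(e)$ is separated by one of them.*

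We first claim that

$$\Pr(D_\ell(v)\ne0\text{ at level}\ge n\mid\mathcal F_c)\lesssim k\sqrt{\frac{\log(2L)}{tn}}.\tag{14}$$

This is trivial for $n\le2$. For $n\ge4$, put $a_j=r_{n/2}(\{\ell,j\})/2$ and $\mathcal J=\{j\ne\ell:a_j>0\}$. A move between $\ell$ and $j$ at level at least $n$ has $0<|x_\ell-x_j|\le8ka_j$, so $j\in\mathcal J$.

Let $y\in\{v,v+x\}$ be the endpoint at which $\ell$ wins, and let $W=(y_{j'}-y_\ell)_{j'\in\mathcal J}$. Then $W\le0$. Since $j$ wins at the other endpoint, $W_j\ge-8ka_j$, and so $W\not\le-(8k+1)a$.

For a real variable $X$, an independent copy $X'$ and any constant $\vartheta$, the triangle inequality gives

$$\Pr(|X-\vartheta|\ge a_j)\ge\tfrac12\Pr(|X-X'|\ge2a_j).$$

Each term of $v$ is fresh with probability $t$, and omitting $c$ removes mass at most one from $\nu$. Thus, for either fixed choice of $y$, Lemma 3 applies conditionally on $\mathcal F_c$ with parameter $t(n/2-1)/2\ge tn/8$. Summing over $8k+1$ consecutive shifts by $a$ and over both choices of $y$ proves (14).

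Next apply Lemma 4 to $r_n$, obtaining $m_n$. Every move involves two classes, so (11) gives

$$\sum_\ell\Pr(D_\ell(u)\ne0\text{ at level }n\mid Z_c,Z'_c)\le4m_n(x)\sigma_c.$$

The function $m_n$ is a sum of fewer than $2L$ indicators, each of $\nu$-measure at most $n$. By Minkowski's inequality, $w=m_n/(2L\sqrt n)$ satisfies the conditions of (12). Hence $\sum_c\mathbb E[m_n(x)\sigma_c]\le4L\sqrt n\,\Gamma(S)$.

The factors $\sqrt n$ cancel against (14). Each of the $O(\log(2C))$ levels in (13) therefore contributes $\lesssim kL\sqrt{\log(2L)/t}\;\Gamma(S)$. Integrating over $t$ completes the proof of (8). ∎

## Appendix B: Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $f=p-q$, $D=\frac12\|f\|_1\in[0,1]$ and $\eta=\mathbb ED$. We may assume $\eta>0$. Put $\bar f_c=\mathbb E[f\mid Z_c]-\mathbb Ef$. The values of $\tau_c$ for $p$ and $q$ differ by at most $\frac12\|\bar f_c\|_1$.

For admissible $w_c(Z_c)$, define $\psi_{c\ell}=w_c\operatorname{sgn}\bar f_{c,\ell}$ and $\Psi_\ell=\sum_c(\psi_{c\ell}-\mathbb E\psi_{c\ell})$. With $\Psi^*=\max_\ell|\Psi_\ell|$,

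$$\frac12\sum_c\mathbb E\big[w_c\|\bar f_c\|_1\big]=\frac12\sum_\ell\mathbb E[f_\ell\Psi_\ell]\le\mathbb E[D\Psi^*].$$

Independence and the bound $\mathrm e^y\le1+y+y^2$ on $[-1,1]$ give $\mathbb E\mathrm e^{\pm\Psi_\ell}\le\mathrm e$. Hence $\mathbb E\mathrm e^{\Psi^*}\le2\mathrm eL$. Jensen's inequality for the probability density $D/\eta$ gives

$$\mathbb E[D\Psi^*]\le\eta\log\big(\mathbb E[D\mathrm e^{\Psi^*}]/\eta\big)\le\phi(\eta).$$

The claim follows from (9). ∎

**Proof of Lemma 2.** We begin with the classical Fourier comparison with a compound Poisson law (cf. [20]). Let $H$ be the sum of the points of a Poisson process with the finite symmetric intensity $t\mu/2$. Set $\alpha(r)=\Pr(|H|<r)$.

If $\chi_i$ is the characteristic function of $X_i$, then that of $H$ is $\chi_H=\exp(-\frac t2\sum_i(1-|\chi_i|^2))$. The $i$-th term of $W$ has a characteristic function of modulus at most

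$$1-t+t|\chi_i|\le\exp\big(-\tfrac t2(1-|\chi_i|^2)\big).$$

Only one index is omitted, so $|\chi_W|\le\sqrt{\mathrm e}\,\chi_H$. The function $\Lambda(y)=(1-|y|/r)_+$ is the Fourier transform of a nonnegative integrable function. Consequently,

$$\Pr(|W-\vartheta|\le r/2)\le2\mathbb E\Lambda(W-\vartheta)\le2\sqrt{\mathrm e}\,\mathbb E\Lambda(H)\le2\sqrt{\mathrm e}\,\alpha(r).$$

For square-summability, let $w(y)=\operatorname{sgn}(y)\alpha(|y|)$, and let $\Xi$ be the sum of $w$ over the Poisson points. It has mean zero and variance $V=\frac t2\int w^2d\mu$. By symmetry of $H$, the function $y\mapsto\mathbb E\operatorname{sgn}(H+y)$ is odd. For $y>0$ it equals $\Pr(-y<H\le y)\ge\alpha(y)$. Mecke's formula [21] gives

$$\mathbb E[\Xi\operatorname{sgn}H]=\frac t2\int w(y)\,\mathbb E\operatorname{sgn}(H+y)\,\mu(dy)\ge V.$$

The left side is at most $\sqrt V$, so $V\le1$. ∎

**Proof of Lemma 3.** This adapts the Littlewood–Offord theorem for polytopes [22] to general summands. We use Kane's theorem [23]: for the indicator of an intersection of at most $L$ halfspaces on $\{0,1\}^s$, the expected number of coordinates whose flip changes its value at a uniform point is $\lesssim\sqrt{s\log(2L)}$.

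We may assume $n\ge600\log(2L)$. Assign the indices independently and uniformly to $s=\lfloor n/4\rfloor$ buckets, and let $V_\beta$ be the sum of $W'_i-W_i$ over bucket $\beta$. Fix $j$, and call $i$ *large* if $|W'_{i,j}-W_{i,j}|\ge a_j$.

- By the Chernoff bound, at least $n/2$ indices are large, except with probability $\mathrm e^{-n/8}$.
- They then occupy at least $s/2$ buckets, except with probability $2^s2^{-n/2}\le2^{-n/4}$.
- Given the buckets and the absolute differences in coordinate $j$, the signs are independent and fair. A bucket containing a large index has $V_{\beta,j}\ge a_j$ with probability at least $1/4$, since it suffices that this difference be positive and the remaining sum nonnegative. So at least $s/16$ buckets have $V_{\beta,j}\ge a_j$, except with probability $\mathrm e^{-s/64}$.

These conclusions hold for all $j$ except with probability $3L\mathrm e^{-n/300}\lesssim n^{-1/2}$.

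Let $U$ count the buckets with $W\le b$ and $W+V_\beta\not\le b$. Outside the exceptional event, $W\le b$ and $W\not\le b-a$ imply $U\ge s/16$.

Exchanging $W_i$ and $W'_i$ throughout any set of buckets preserves the joint law. So $\mathbb EU$ is at most the expected average sensitivity of the function

$$\omega\in\{0,1\}^s\mapsto\mathbf 1\Big\{W+\sum_\beta\omega_\beta V_\beta\le b\Big\}.$$

Kane's theorem gives $\mathbb EU\lesssim\sqrt{s\log(2L)}$, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.** We use the greedy spanner construction [24]. Process the pairs in nondecreasing order of $r$. Add a pair to $\mathcal E$ unless its ends are already joined by a path of at most $k$ edges.

Every cycle then has at least $k+2$ edges. If $|\mathcal E|\ge2L$, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. A ball of radius $k/2$ in this subgraph is a tree with more than $2^{k/2}\ge L$ vertices, which is impossible. Thus $|\mathcal E|<2L$.

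Given $x$, call $e'\in\mathcal E$ *long* if $|x|_{e'}>r(e')$. Let $\mathcal P$ be the set of values of $x$ at the ends of long edges, so $|\mathcal P|\le2m(x)$. Take the upper sets whose thresholds are the midpoints of consecutive points of $\mathcal P$.

Suppose $e=\{\ell,j\}$ has $|x|_e>4k\,r(e)$. Its ends are joined by at most $k$ edges of $\mathcal E$, each with $r$-value at most $r(e)$. The edges of this path that are not long change $x$ by less than $|x|_e/4$ in total. Hence the path contains a long edge, and both $x_\ell$ and $x_j$ lie within $|x|_e/4$ of $\mathcal P$. No point of $\mathcal P$ can be nearest to both, so one of the midpoints lies strictly between them. ∎

## Appendix C: Proof of Theorem 2

**(a)** Let $q$ be an additive head on a set $S_q$ of $N$ channels, and put $\eta=\mathbb E\,d(p,q)$. Since $\Gamma_q(S_q)=0$, Lemma 1 gives $\Gamma_p(S_q)\le\phi(\eta)$. For any mask $S$, the triangle inequality, Theorem 1 for $q$, and Lemma 1 give

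$$\Delta_p(S)\le\Delta_q(S)+2\eta\le\kappa\Gamma_q(S)+2\eta\le\kappa\big(\Gamma_p(S)+2\phi(\eta)\big).$$

Let $\eta\to\mathrm{opt}$, and let $S^*$ minimize $\Gamma$ among masks of size $N$. Then

$$\Gamma(S^*)\le\phi(\mathrm{opt}),\qquad\Delta(\hat S)\le\kappa\big(\Gamma(\hat S)+2\phi(\mathrm{opt})\big).\tag{15}$$

Because $\tau_c\le1$, the bracket in (5) is nondecreasing for $\lambda\ge\sqrt C$. Each $J_c$ is nonincreasing in $\lambda$. Rounding $\lambda$ up to the grid therefore shows that the bracket for $S^*$ is at most $2\Gamma(S^*)+\epsilon/2$ at some grid point.

Algorithm 1 minimizes the estimated bracket over all grid points and all masks of size $N$. By (6), every estimated bracket is within $\epsilon$ of the true one. Hence $\Gamma(\hat S)\le2\Gamma(S^*)+5\epsilon/2$, and (15) gives the claim.

**(b)** Let $Z_1$ be uniform on $[L]$ and let $Z_2,\dots,Z_C$ be fair bits, all independent. For $j\ge2$, instance $j$ has $Y\equiv Z_1+Z_j\pmod L$.

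The label is uniform and independent of each bit, and the law of $(Z_1,Y)$ does not depend on $j$. The rule thus has the same output law on all instances. For some $j$, its mask contains $\{1,j\}$ with probability at most $(N-1)/(C-1)\le R$.

If the mask misses $1$ or $j$, then $p_S$ gives the true label probability at most $1/2$, so $\Delta(S)\ge1/2$. On the other hand, the linear classifier with logits $\ell(Z_1+Z_j)-\ell^2/2$ errs only when $Z_1=L$ and $Z_j=1$. Hence $\mathrm{opt}\le1/(2L)$. ∎

## Appendix D: Proof of Theorem 3

Put $y_\ell=A\theta_\ell$ and $a_{\ell j}=\mathbb E[p_\ell p_j]$. Differentiating the softmax gives

$$A\nabla p_\ell=\sum_jp_\ell p_j(y_\ell-y_j),\qquad AG_\ell=\sum_ja_{\ell j}(y_\ell-y_j).$$

Let $s(y)=y/\|y\|_2$, with $s(0)=0$, and define the spatial ranks $v_\ell=\sum_is(y_\ell-y_i)$. Then $\|v_\ell\|_2\le L-1$. Since $s$ is a subgradient of the norm, each index $i$ contributes a nonnegative term to $\langle v_\ell-v_j,y_\ell-y_j\rangle$. The indices $i=\ell$ and $i=j$ each contribute $\|y_\ell-y_j\|_2$. Therefore

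$$\sum_\ell\mathbb E\|A\nabla p_\ell\|_2\le2\sum_{\ell<j}a_{\ell j}\|y_\ell-y_j\|_2\le\sum_{\ell<j}a_{\ell j}\langle v_\ell-v_j,y_\ell-y_j\rangle=\sum_\ell\langle v_\ell,AG_\ell\rangle.$$

The Cauchy–Schwarz inequality gives the first claim.

In the Gaussian case, the conditional law of $Z$ given $Z_S$ is that of $\mathbb E[Z\mid Z_S]+Ag$, with $g$ standard normal. Pisier's inequality [25] implies $\mathbb E|f(g)-\mathbb Ef(g)|\le2\,\mathbb E\|\nabla f(g)\|_2$ for smooth Lipschitz $f$. Applying it conditionally to each $p_\ell$ gives $\Delta(S)\le\sum_\ell\mathbb E\|A\nabla p_\ell\|_2$, and the second claim follows. ∎
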